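\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\T}{\mathsf T}
\newcommand{\cS}{\mathcal S}
\newcommand{\Rbar}{\overline{\mathcal R}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Simultaneous Oracle Risk Bound\\
for Online Prediction of Piecewise Regular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the oracle risk bound of Chatterjee and Goswami for sleeping experts aggregation
with truncated data, which holds on every subregion of the domain. Their proof carries the
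truncation along as a random error in the observations. We regard it instead as a deterministic
change of the signal. For the changed signal the algorithm obeys a risk bound with no truncation
term, and returning to the true signal costs a multiple of the $\ell^1$ distance between the two.
This gives a short, self-contained proof of the full theorem, with one tail integral and no case
analysis. The constants are explicit and the remainder term is sharper.
\end{abstract}

\section{Introduction}

This note concerns the online prediction of a piecewise regular signal from noisy observations.
Chatterjee and Goswami~\cite{CG} showed that a sleeping experts algorithm, run on truncated data,
predicts on each region of the domain almost as well as an oracle who knows the best partition of
that region. This is their main result, \cite[Theorem~3.1]{CG}, and their rates for piecewise
polynomial and bounded variation signals are all derived from it. For bounded data the argument is
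classical. The technical part of their proof deals with the truncation, which suggests two
questions.

\begin{enumerate}
\item \textbf{Q1}: The original proof converts losses on the truncated data back into losses on the
raw data, and must then estimate the random errors this creates. \emph{Can the conversion be
avoided?}
\item \textbf{Q2}: The theorem has three remainder terms due to truncation, and they are obtained by
treating small and large signal values separately. \emph{Does a single estimate account for all
three?}
\end{enumerate}
Our aim is to show that one change of viewpoint gives a positive answer to both.

\subsection{Problem Setting}

Let $K$ be a set of $N$ points and let $y=\theta^*+\sigma\epsilon$, where $\theta^*\in\R^K$ and
$\sigma>0$. The variables $\epsilon_s$ are independent, have mean zero and satisfy
\begin{equation}\label{eq:tail}
\max\big(\P[\epsilon_s\ge x],\,\P[\epsilon_s\le -x]\big)\le 2\e^{-x^2/2},\qquad x\ge0 .
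\end{equation}
The points of $K$ arrive in a possibly random order $\rho(1),\dots,\rho(N)$. In round $t$ the
learner sees $\rho(t)$, issues a prediction $\hat y_{\rho(t)}$, and then sees $y_{\rho(t)}$. Let
$\mathcal H_t$ be the $\sigma$-field generated by $\rho(1),\dots,\rho(t)$ and
$y_{\rho(1)},\dots,y_{\rho(t-1)}$. As in~\cite{CG}, we assume throughout that $\rho$ is
\emph{non-anticipating}: on $\{\rho(t)=s\}$, the conditional law of $\epsilon_{\rho(t)}$ given
$\mathcal H_t$ is the law of $\epsilon_s$.

Fix $\lambda>0$. We write $T_\lambda(x)$ for the point of $[-\lambda,\lambda]$ nearest to $x$, and
$\Pi_\lambda$ for $T_\lambda$ applied to each coordinate of a vector. The restriction of a vector
$v$ to $A\subset K$ is $v_A$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{A Definition of the Effective Signal}

The algorithm scores its experts against the truncated data $z$. So the vector it is really trying
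to predict is the mean of $z$, which we call the \emph{effective signal}:
\[
z=\Pi_\lambda y,\qquad m=\E z .
\]
Losses and risks are related by the usual bias-variance identity. Call a random vector
$a\in\R^A$ \emph{predictable} if $a_s\mathbf 1\{\rho(t)=s\}$ is $\mathcal H_t$-measurable for all
$s\in A$ and all $t$. For such $a$, and for $v=y$ or $v=z$,
\begin{equation}\label{eq:bv}
\E\|a-v_A\|^2=\E\|a-\E v_A\|^2+\sum_{s\in A}\Var v_s .
\end{equation}
Indeed, on $\{\rho(t)=s\}$, conditioning on $\mathcal H_t$ fixes $a_s$ and preserves the law of
$v_s$, so $(a_s-v_s)^2$ has conditional mean $(a_s-\E v_s)^2+\Var v_s$. Integrate over this event
and sum over $t$ and $s$. All terms are nonnegative, so $a$ need not be integrable. The variances
are finite by~\eqref{eq:tail}.

\subsection{Summary of Results}

\begin{enumerate}
\item As a predictor of $m$, the algorithm competes with each truncated expert with no truncation
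error at all (Proposition~\ref{prop:main}).
\item Replacing $m$ by $\theta^*$ in this comparison costs at most $4\lambda|m_s-\theta^*_s|$ at the
point $s$. One estimate of this number, valid for every value of $\theta^*_s$, then gives both
assertions of \cite[Theorem~3.1]{CG} in a sharper form (Theorem~\ref{thm:main}).
\end{enumerate}

\subsection{Closely Related Works}

The algorithm and the theorem are due to Chatterjee and Goswami~\cite{CG}, and theirs is the only
earlier proof known to us. They build on Baby, Zhao and Wang~\cite{BZW}, who used sleeping experts
to denoise sequences of bounded variation, with a learning rate set by a high probability bound on
all the observations. The weight update goes back to Freund, Schapire, Singer and
Warmuth~\cite{FSSW}, and the analysis of averaged predictions by Jensen's inequality to Kivinen and
Warmuth~\cite{KW}; see also \cite[Section~3.3]{CL}. We use that analysis and the
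identity~\eqref{eq:bv} just as \cite{CG} does, and claim no novelty for either.

Our treatment of the truncation also has precedents. The mean of a truncated response serves as an
intermediate target in the study of batch least squares estimators, for instance by Bagirov,
Clausen and Kohler~\cite{BCK}. Paying for clipping by the diameter of the prediction set times the
amount clipped is familiar from Cutkosky's work on online linear optimization~\cite{Cu}.
Aggregation of bounded predictors with unbounded i.i.d.\ responses is studied by Audibert
\cite[Section~7]{Au}. Our contribution is to observe that passing through $m$ removes most of the
work in the theorem of~\cite{CG}. No result from any of these papers is assumed below.

\section{The Aggregation Algorithm and Its Risk}

We recall the algorithm of~\cite{CG}. The experts form a family $\cS$ of subsets of $K$. Each
$S\in\cS$ comes with measurable maps $r^{(S)}_{U,s}:\R^U\to\R$, for $U\subset S$ and
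$s\in S\setminus U$. When $s\in S$ arrives, the expert predicts
$\hat y^{(S)}_s=r^{(S)}_{U,s}(y_U)$, where $U$ is the part of $S$ that arrived before $s$.

\medskip
\hrule
\smallskip
\noindent\textbf{Algorithm $\mathcal A(\mathbf r,\cS,\lambda)$.} Put
$\phi(x)=\e^{-x^2/(8\lambda^2)}$ and $w_{S,1}=1/|\cS|$. In round $t=1,\dots,N$:
\begin{enumerate}
\item Receive $s=\rho(t)$.
\item Let the active set $A_t$ consist of those $S\in\cS$ that contain $s$ and, if $t>1$, also
contain an earlier point.
\item Predict $\hat y_s=\sum_{S\in A_t}\hat w_{S,t}\,T_\lambda(\hat y^{(S)}_s)$, where
$\hat w_{S,t}=w_{S,t}/\sum_{S'\in A_t}w_{S',t}$. (The prediction is $0$ if $A_t$ is empty.)
\item Keep the weights of inactive experts, and for $S\in A_t$ set
\[
w_{S,t+1}=w_{S,t}\,
\frac{\phi\big(T_\lambda(\hat y^{(S)}_s)-z_s\big)}
{\sum_{S'\in A_t}\hat w_{S',t}\,\phi\big(T_\lambda(\hat y^{(S')}_s)-z_s\big)} .
\]
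\end{enumerate}
\hrule
\medskip

The vectors $\hat y$ and $\hat y^{(S)}$ are predictable, $|\hat y_s|\le\lambda$, and the weights
sum to $1$ in every round.

\begin{proposition}[risk comparison for the effective signal]\label{prop:main}
For every $S\in\cS$,
\[
\E\|\hat y_S-m_S\|^2-\E\|\Pi_\lambda\hat y^{(S)}-m_S\|^2\le 8\lambda^2\log(\e|\cS|).
\]
\end{proposition}

\begin{remark}
The bound involves neither the size of $\theta^*$ nor the tails of the noise. It holds even when
most of the observations are truncated.
\end{remark}

\begin{proof}
Write $q=\Pi_\lambda\hat y^{(S)}$. Since $\phi''(x)$ has the sign of $x^2-4\lambda^2$, the function
$\phi$ is concave on $[-2\lambda,2\lambda]$. By Jensen's inequality the denominator in step~4 is at
most $\phi(\hat y_s-z_s)$. Hence
\[
|\cS|\ \ge\ \frac{w_{S,N+1}}{w_{S,1}}\ \ge\ \prod_s\frac{\phi(q_s-z_s)}{\phi(\hat y_s-z_s)}
=\exp\Big(\frac1{8\lambda^2}\sum_s\big[(\hat y_s-z_s)^2-(q_s-z_s)^2\big]\Big),
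\]
where $s$ runs over the points at which $S$ is active. At most one point of $S$ is missing, and
there the bracket is at most $4\lambda^2$. Thus
$\|\hat y_S-z_S\|^2-\|q-z_S\|^2\le8\lambda^2\log(\e|\cS|)$. Take expectations and
apply~\eqref{eq:bv} with $v=z$; the variances cancel.
\end{proof}

\section{The Simultaneous Oracle Risk Bound}

Fix a class $F_S\subset\R^S$ for each $S\in\cS$. For a nonempty $\T\subset K$, let $\mathcal P_\T$
be the set of partitions of $\T$ into members of $\cS$. For $P\in\mathcal P_\T$, let $\Theta_P$ be
the set of $\theta\in\R^\T$ with $\theta_S\in F_S$ for all $S\in P$. The regret of the experts in
$P$ against $\theta$ is
\begin{equation}\label{eq:regret}
\mathcal R(y,\theta,P)=\max_{\rho'}\sum_{S\in P}
\big(\|y_S-\hat y^{(S)}\|^2-\|y_S-\theta_S\|^2\big),
\end{equation}
where $\rho'$ runs over all orderings of $K$ and the $\hat y^{(S)}$ are computed along $\rho'$. Its
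expectation $\Rbar(\theta,P)$ exists in $(-\infty,\infty]$, because
$\mathcal R\ge-\|y_\T-\theta\|^2$. For $C>0$ define the oracle risk
\[
\mathcal O_\T(C)=\inf_{P\in\mathcal P_\T,\ \theta\in\Theta_P}
\Big(\|\theta^*_\T-\theta\|^2+C\lambda^2|P|\log(\e|\cS|)+\Rbar(\theta,P)\Big),
\]
with $\inf\emptyset=\infty$. Finally, let
\[
d_s=(|\theta^*_s|-\lambda)_+,\qquad
g_s=\big||\theta^*_s|-\lambda\big|=\min\big(|\theta^*_s-\lambda|,|\theta^*_s+\lambda|\big)
\]
be the distances from $\theta^*_s$ to the interval $[-\lambda,\lambda]$ and to its boundary.

\begin{theorem}[simultaneous oracle risk bound]\label{thm:main}
Let $\hat y$ be the output of $\mathcal A(\mathbf r,\cS,\lambda)$ under a non-anticipating
ordering. For every nonempty $\T\subset K$,
\begin{equation}\label{eq:sharp}
\E\|\hat y_\T-\theta^*_\T\|^2\le\mathcal O_\T(8)
+\sum_{s\in\T}\Big(d_s^2+8\lambda d_s+24\lambda\sigma\,\e^{-g_s^2/(2\sigma^2)}\Big).
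\end{equation}
Consequently,
\begin{equation}\label{eq:first}
\begin{split}
\E\|\hat y_\T-\theta^*_\T\|^2\le{}&\mathcal O_\T(8)
+4\lambda^2\,|\{s\in\T:|\theta^*_s|>\lambda\}|\\
&+5\|\theta^*_\T-\Pi_\lambda\theta^*_\T\|^2
+12(\sigma^2+\lambda^2)\sum_{s\in\T}\e^{-g_s^2/(2\sigma^2)},
\end{split}
\end{equation}
and whenever $\lambda\ge4\big(\sigma\sqrt{\log|\T|}\vee\|\theta^*_\T\|_\infty\big)$,
\begin{equation}\label{eq:second}
\frac1{|\T|}\,\E\|\hat y_\T-\theta^*_\T\|^2\le\frac{\mathcal O_\T(152)}{|\T|}
+\frac{\sigma^2}{|\T|^2}.
\end{equation}
\end{theorem}

\begin{remark}
Inequalities \eqref{eq:first} and~\eqref{eq:second} give the two assertions of
\cite[Theorem~3.1]{CG}, with $c=1/2$ and $C=152$. The counting term is printed there with
$\theta_s$ in place of $\theta^*_s$. This is a misprint: the term stands outside the infimum over
$\theta$, and the proof in~\cite{CG} counts the points with $|\theta^*_s|>\lambda$.
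\end{remark}

Two features of the statement deserve comment.
\begin{itemize}
\item As in~\cite{CG}, the approximation error and the regret both have coefficient one, the expert
rules are arbitrary, and \eqref{eq:first} places no restriction on the signal or on $\lambda$.
\item The remainder in~\eqref{eq:sharp} is never larger than the one in~\eqref{eq:first}. It is
continuous in $\theta^*$, and its last term has the factor $\lambda\sigma$ in place of
$\sigma^2+\lambda^2$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $P\in\mathcal P_\T$ and $\theta\in\Theta_P$, and define $u\in\R^\T$ by $u_S=\hat y^{(S)}$ for
$S\in P$. For $a,b\in[-\lambda,\lambda]$, the map $x\mapsto(a-x)^2-(b-x)^2$ is affine, with slope
at most $4\lambda$ in absolute value. So we may sum Proposition~\ref{prop:main} over $S\in P$ and
move the target from $m$ to $\theta^*$:
\begin{equation}\label{eq:move}
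\E\|\hat y_\T-\theta^*_\T\|^2\le\E\|\Pi_\lambda u-\theta^*_\T\|^2
+8\lambda^2|P|\log(\e|\cS|)+4\lambda\sum_{s\in\T}|m_s-\theta^*_s| .
\end{equation}

Consider the first term. The number $T_\lambda(u_s)$ lies between $u_s$ and
$T_\lambda(\theta^*_s)$, so its distance to $\theta^*_s$ is at most
$\max(|u_s-\theta^*_s|,d_s)$. Therefore
\[
\E\|\Pi_\lambda u-\theta^*_\T\|^2-\sum_{s\in\T}d_s^2\ \le\ \E\|u-\theta^*_\T\|^2
\ \le\ \|\theta-\theta^*_\T\|^2+\Rbar(\theta,P).
\]
The second inequality is the expectation of
$\|u-y_\T\|^2\le\|\theta-y_\T\|^2+\mathcal R(y,\theta,P)$, by~\eqref{eq:bv} with $v=y$.

For the last term, note that $|\theta^*_s|-\lambda=2d_s-g_s$, whence
$|z_s-y_s|=(|y_s|-\lambda)_+\le2d_s+(\sigma|\epsilon_s|-g_s)_+$. Taking expectations, and
using~\eqref{eq:tail} with $(g_s+x)^2\ge g_s^2+x^2$ and $4\sqrt{\pi/2}<6$, we get
\begin{equation}\label{eq:bias}
|m_s-\theta^*_s|\le2d_s+\int_0^\infty\P\big[\sigma|\epsilon_s|>g_s+x\big]\,dx
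\le2d_s+6\sigma\,\e^{-g_s^2/(2\sigma^2)} .
\end{equation}
Substituting both bounds in~\eqref{eq:move} and taking the infimum over $P$ and $\theta$
proves~\eqref{eq:sharp}.

Now \eqref{eq:first} follows from $8\lambda d_s\le4\lambda^2\mathbf 1\{d_s>0\}+4d_s^2$ and
$2\lambda\sigma\le\sigma^2+\lambda^2$. Under the hypothesis of~\eqref{eq:second} we have $d_s=0$
and $g_s\ge\lambda/2\ge2\sigma\sqrt{\log|\T|}$. The sum in~\eqref{eq:sharp} is then at most
$24\lambda\sigma/|\T|\le144\lambda^2+\sigma^2/|\T|$, and \eqref{eq:second} follows because
$|P|\log(\e|\cS|)\ge1$.
\end{proof}

\section{Discussion}

We close by comparing the two proofs and noting how little is asked of the noise.

\subsection{Detailed Comparison with the Original Proof}

Both proofs use the classical weight argument and the bias-variance identity. Beyond these, the
proof in~\cite{CG} has three parts.
\begin{enumerate}
\item It establishes a regret inequality for unbounded data, \cite[Proposition~2.1]{CG}, with two
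random error terms: $\|y_S-\Pi_\lambda y_S\|^2$ and the number of truncated observations. We need
no such inequality, because we never compare a loss on $z$ with a loss on $y$. The variance of $z$
cancels against itself, and so does the variance of $y$. The two settings meet only through their
means, in~\eqref{eq:move}.
\item It estimates the second moments of the overshoots above $\lambda$ and below $-\lambda$, and
also the probability of truncation. A difference of squared losses is affine in the target, so we
need only the first moment bound~\eqref{eq:bias}.
\item Those estimates assume $|\theta^*_s|\le\lambda$, and the remaining points require a separate
argument. The bound~\eqref{eq:bias} holds at every point.
\end{enumerate}
The factor $\lambda\sigma$ also lets us deduce~\eqref{eq:second} in one step for all $\T$. This
includes $|\T|=1$, where the hypothesis allows $\sigma$ to be much larger than $\lambda$. What our
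route does not produce is the individual sequence bound \cite[Proposition~2.1]{CG} itself, which
is of separate interest but is not needed for the theorem or its applications.

\subsection{Other Noise Distributions}

Apart from finiteness of the variances, \eqref{eq:tail} enters only in the last inequality
of~\eqref{eq:bias}. Suppose instead that $\E|\epsilon_s|^p\le1$ for some $p>2$, and that
$\lambda\ge2\|\theta^*_\T\|_\infty$. Then
$|m_s-\theta^*_s|\le\E(\sigma|\epsilon_s|-\lambda/2)_+\le\sigma^p(2/\lambda)^{p-1}$, and the same
proof gives
\[
\E\|\hat y_\T-\theta^*_\T\|^2\le\mathcal O_\T(8)+2^{p+1}\sigma^p\lambda^{2-p}\,|\T| .
\]
This is in the spirit of the bounds in \cite[Section~7]{Au}. We make no claim that it is optimal.

\end{document}
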